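# ON THE SHARP DEPENDENCE OF THE FREE BOUNDARY ON THE CONTROL FOR A SEMILINEAR EQUATION WITH STRONG ABSORPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the positivity set of the solution of $-Ly+y^q=u\chi_\omega$, $0<q<1$, depends on a bounded nonnegative control $u$, on compact sets away from the control region and from the boundary. The operator $L$ is uniformly elliptic, in nondivergence form, with bounded drift. Its leading coefficients have a modulus of continuity $\sigma$ with $\sigma(t)/\sqrt t$ nonincreasing. No regularity of the free boundary is assumed. We prove that a perturbation of size $\delta$ changes the positivity set by a set of measure at most $C\delta\exp(C\int_\delta^1\sigma(t)^2dt/t)$. Planar examples show that this is optimal, up to the constants, for every $q$ and $\sigma$. Thus the square Dini condition gives Lipschitz dependence, and it cannot be weakened. For Dini coefficients we also find the optimal Hölder exponent for the distance by which the set moves. In the plane it is $(1+\sqrt q)/2$.

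*Key words and phrases.* Optimal control, dead core, stability of free boundaries, square Dini condition.

## 1. Introduction.

Let $y_u$ be the state associated with a control $u$ by the problem

$$-Ly+y^q=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad 0<q<1,\tag{1}$$

and let $S(y)=\{y>0\}$. Díaz, Mingazzini and Ramos [11] minimize a cost whose main term is $|S(y_u)\cap B|$, the part of a protected zone $B$ reached by a substance discharged in $\omega$. The heart of their work is the continuity in measure of $u\mapsto S(y_u)$, which they obtain without a rate. Our purpose is to find the exact rate.

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded $C^{1,1}$ domain, $\omega\subset\Omega$ is open, and $B\subset\Omega\setminus\overline\omega$ is compact. The operator is $Ly=\sum a_{ij}\partial_{ij}y+\sum b_i\partial_iy$, where $a$ is symmetric and

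$$\Lambda^{-1}|\xi|^2\le a\xi\cdot\xi\le\Lambda|\xi|^2,\qquad |b|\le\Lambda,\qquad |a(x)-a(x')|\le\Lambda\sigma(|x-x'|).\tag{2}$$

The modulus $\sigma:(0,\infty)\to(0,1]$ satisfies

$$\sigma\text{ nondecreasing},\qquad \sigma(t)/\sqrt t\text{ nonincreasing},\qquad\sigma(0+)=0,\qquad\sigma(1)=1.\tag{3}$$

Every $a\in C(\overline\Omega)$ admits such a modulus. We put

$$I(\delta)=\int_{\min(\delta,1)}^1\sigma(t)^2\,\frac{dt}t,\qquad U_{\rm ad}=\{u\in L^\infty(\omega):0\le u\le M\}.$$

For $u\in U_{\rm ad}$, problem (1) has a unique solution, which is nonnegative and belongs to $W^{2,p}(\Omega)$ for all $p<\infty$.

**Theorem 1.1.** *There is $C$ such that, for all $u_1,u_2\in U_{\rm ad}$ with $\delta=\|u_1-u_2\|_{L^2(\omega)}>0$,*

$$\big|(S(y_{u_1})\,\triangle\, S(y_{u_2}))\cap B\big|\le C\,\delta\,e^{CI(\delta)}.$$

*In particular, the dependence is Lipschitz if $\int_0^1\sigma(t)^2dt/t<\infty$.*

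So $u\mapsto|S(y_u)\cap B|$ is Lipschitz for the $C^1$ coefficients of [11], for Hölder coefficients, and for moduli like $|\log t|^{-\gamma}$ with $\gamma>1/2$. For merely continuous coefficients it is Hölder with every exponent below $1$. The exponential factor is really present.

**Theorem 1.2.** *Let $N=2$, $0<q<1$, and let $\sigma$ satisfy (3). There exist $\Omega,\omega,B,M,\Lambda$, an operator $L=a(x)\Delta$ satisfying (2), a control $u\in U_{\rm ad}$, a constant $c>0$ and a sequence $\delta_j\downarrow0$ such that*

$$\big|(S(y_u)\setminus S(y_{(1-\delta_j)u}))\cap B\big|\ge c\,\delta_j\,e^{cI(\delta_j)}.$$

*Hence Lipschitz dependence fails in this example whenever $\int_0^1\sigma(t)^2dt/t=\infty$.*

In distance the answer is different. Let $\beta=2/(1-q)$, let $\alpha$ be the positive root of

$$\alpha(\alpha+N-2)=q\,\beta(\beta+N-2),\qquad\text{and let}\qquad\theta=\frac1{\beta-\alpha}.\tag{4}$$

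Then $1/2<\theta<1$, and $\theta=(1+\sqrt q)/2$ when $N=2$.

**Theorem 1.3.** *Assume $\int_0^1\sigma(t)\,dt/t<\infty$. There are $C,\delta_0>0$ such that, for all $u_1,u_2\in U_{\rm ad}$ with $\delta=\|u_1-u_2\|_{L^2(\omega)}\le\delta_0$,*

$$\operatorname{dist}(x,S(y_{u_2}))\le C\delta^{\theta}\qquad\text{for every }x\in S(y_{u_1})\cap B.$$

*For every $N$ and $q$ the exponent is optimal, already for $L=\Delta$.*

Problem (1) models reactions of order $q$ in catalysis and in environmental discharges; see [10] and [11]. The classical route to stability combines a uniform estimate on the states with their behaviour near the free boundary, as in Caffarelli [8], Brezzi and Caffarelli [7] and Nochetto [16]. With the estimates of Phillips [17] and Alt and Phillips [1] for the Laplacian, it gives the exponent $(1-q)/2$, both in measure and in distance. As far as we know, the rates in Theorems 1.1 and 1.3 have not appeared in the literature even for the Laplacian. Christof [9] proved that the state is Fréchet differentiable in the control, but this does not control its support.

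More is known for the obstacle problem, which is the case $q=0$. There Lipschitz dependence in measure follows from the $L^1$ contraction of Brezis and Strauss [6]; see Rodrigues [19] and Blank and LeCrone [5]. That argument applies to $L=a(x)\Delta$ with $a$ merely measurable, so Theorem 1.2 shows that every $q>0$ behaves differently. Near regular free boundaries, Blank [4] and Serfaty and Serra [20] obtained linear estimates in distance. Monotonicity formulas with Dini coefficients are due to Andreucci and Focardi [2] and, for singular absorption, to Sobral [21].

Our main tool is a vector field whose flux measures a power of the displacement of the level sets (Lemma 2.5). Its divergence controls the squared second derivatives of $y^{1/\beta}$, near singular points as well, and the oscillation of the coefficients then enters only through its square. Several ingredients are borrowed. Lemma 2.3 is a gradient bound of the kind found in [1] and in Modica [15]. The square Dini condition, and integration by parts along the boundary, are familiar from the theory of elliptic measure [12], [14]. Section 3 uses the monotonicity formula of Weiss [22], and Example 1 is built on a classical lacunary conformal map [18].

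## 2. On the dependence in measure.

The estimates are local. In this section and the next, $L$ satisfies (2) in the ball $B_2$, and $y,z\in W^{2,p}_{\rm loc}(B_2)$, for all $p<\infty$, satisfy

$$Ly=y^q,\qquad Lz=z^q,\qquad0\le z\le y\le M,\qquad y-z\le\delta.\tag{5}$$

Constants $c,C$ depend only on $N,q,\Lambda,\sigma,M$. We write

$$m=\beta-1>1,\qquad k=2m-1,\qquad v=\sqrt{\beta m}\;y^{1/\beta},\qquad w=y-z.$$

**Theorem 2.1.** *Under (5),*

$$|\{0<v<\delta\}\cap B_1|+|(S(y)\setminus S(z))\cap B_1|\le C\delta e^{CI(\delta)}.$$

We need some preparation. In $S(y)$ we have $y^{q-1}=\beta m/v^2$ and

$$vLv=m(1-a\nabla v\cdot\nabla v),\tag{6}$$

$$Lw=\frac{m(m-1)+d}{v^2}\,w,\qquad d=\beta m\left(\frac{1-(z/y)^q}{1-z/y}-q\right),\tag{7}$$

with $d=0$ where $z=y$. By concavity $0\le d\le2m$, and $d=2m$ where $z=0$. By the strong maximum principle, in each component of $S(y)$ either $w>0$ or $w\equiv0$.

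The function $h=vw/y$ is a constant multiple of $wv^{-m}$, and measures the displacement of the level sets. It satisfies $0\le h\le\min(v,C\delta v^{-m})$ and, by (6) and (7),

$$vLh+2m\,a\nabla v\cdot\nabla h+hLv=d\,h/v.$$

We treat two cases together:

- $s=0$, with $H=1$ on $D=S(y)$;
- $s=m$, with $H=h^m$ on $D=\{w>0\}$.

With $g=v\nabla H/H$, in both cases

$$vLH+2m\,a\nabla v\cdot\nabla H+sHLv=\frac Hv\Big(sd+\frac{m-1}m\,ag\cdot g\Big).\tag{8}$$

Finally we set

$$E=\big(v^2|D^2v|^2+|g|^2+sd\big)^{1/2},\qquad E_2=v^2|D^2H|/H.$$

**Lemma 2.2.** (i) *Let $x\in B_{7/4}$ and $0<r\le1/16$. If $v(x)\le r$, then $r^{-\beta}y(x+r\,\cdot)$ is bounded in $W^{2,p}(B_1)$ by a constant $C_p$. If $y(x)>0$, then $\sup_{B_r(x)}y\ge cr^\beta$.*

(ii) *$|\nabla v|\le C$ in $B_{7/4}$.*

(iii) *There is $c_0>0$ such that, for $x\in D\cap B_{3/2}$ and $\mathcal B_x=B_{c_0v(x)}(x)$, the functions $v$ and $H$ are comparable on $2\mathcal B_x$ to their values at $x$. Moreover $|g|\le C$ there, and*

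$$\int_{2\mathcal B_x}E^2\le C|\mathcal B_x|,\qquad\int_{\mathcal B_x}E_2^2\le C\int_{2\mathcal B_x}(E^2+v^2).$$

*Proof.* Let $M(r)=r^{-\beta}\sup_{B_r(x)}y$. For $v(x)\le r\le1/8$, the Harnack inequality with right-hand side [13, Chapter 9] gives $M(r/2)\le C(1+M(r)^q)$. Since $q<1$, $M(r)$ is bounded in this range, and the interior $W^{2,p}$ estimates give the first claim. The lower bound follows by comparison with the supersolution $c|\cdot-x|^\beta$. Taking $r=v(x)$ gives (ii) where $v\le1/16$. Elsewhere (ii) follows from the $C^1$ bound on $y$.

By (ii) we can choose $c_0$ so that $1/2\le v/v(x)\le2$ on $4\mathcal B_x$. The Harnack inequality and the interior estimates for (6) and (7) then give all of (iii) except the last inequality. For that one, (8) shows that $v^2|LH|\le CH(E+v)$. We apply the interior $W^{2,2}$ estimate to $H$ minus its mean, and then the Poincaré inequality. □

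We shall use (iii) in the following form. Let $\zeta\ge0$ be a Lipschitz cut-off function supported in $B_{3/2}$, let $j\ge1$, and let $W\ge0$ be comparable to $W(x)$ on $2\mathcal B_x$ for all $x\in D\cap\operatorname{supp}\zeta$. Cover this set by balls $\mathcal B_x$ whose doubles have bounded overlap. Summing, we get

$$\begin{aligned}\int\zeta^jWE_2^2&\le C\int(\zeta^j+C_\zeta v^j)W(E^2+v^2),\\ \int\zeta^jW(E^2+E_2^2)&\le C\int(\zeta^j+C_\zeta v^j)W.\end{aligned}\tag{9}$$

The integrals on the right are taken over the union of the doubled balls, and $C$ does not depend on $\zeta$.

**Lemma 2.3.** *For each $\varepsilon>0$ there is $r>0$, depending only on $\varepsilon$ and the data, such that $a\nabla v\cdot\nabla v\le1+\varepsilon$ in $\{0<v<r\}\cap B_{3/2}$.*

*Proof.* Let $P(\tau)$ be the supremum of $a\nabla v\cdot\nabla v(x)$ over all admissible $L$ and $y$, and all $x\in B_{7/4}$ with $0<v(x)\le\tau\operatorname{dist}(x,\partial B_{7/4})$. Put $P^*=P(0+)<\infty$.

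Take a sequence realizing $P^*$ and consider $v_j(x_j+r_j\,\cdot)/r_j$, with $r_j=v_j(x_j)$. By Lemma 2.2 a subsequence converges in $C^1$ near the origin. After a linear change of variables, the limit $V$ is a smooth positive solution of $V\Delta V=m(1-|\nabla V|^2)$ with $V(0)=1$, and $|\nabla V|^2$ attains its maximum $P^*$ at $0$. At that point

$$0\ge\tfrac12\Delta|\nabla V|^2=|D^2V|^2+mP^*(P^*-1),$$

so $P^*\le1$. □

Next we regularize the coefficients at the scale $v$. Let $A(x)=\int a(x+c_0v(x)\xi)\varrho(\xi)\,d\xi$, where $\varrho$ is a smooth probability density supported in the unit ball. Put

$$n=A\nabla v,\qquad P=n\cdot\nabla v,\qquad Q=1-P,\qquad\ell=\operatorname{tr}(AD^2v).$$

For the rest of this section $\sigma$ stands for $\sigma(v)$. By (2), (3) and (6),

$$\begin{gathered}v\le C\sigma^2,\qquad|A-a|+v|\nabla A|\le C\sigma,\\ v\ell=mQ+O(\sigma(1+E)),\qquad|Q|+v|\nabla Q|\le C(E+\sigma).\end{gathered}\tag{10}$$

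Also $Q$ is bounded, and by Lemma 2.3 its negative part tends to $0$ uniformly as $v\to0$.

**Lemma 2.4.** *For every $\kappa\in(0,1)$, the function $v^{\kappa-1}$ is integrable on $S(y)\cap B_{5/4}$.*

*Proof.* Take $s=0$, a cut-off function $\zeta$ equal to $1$ on $B_{5/4}$, and $\phi_\tau=\min(v^\kappa,v/\tau)$. Since $\phi_\tau/v$ is bounded, the integral of $\operatorname{div}(\zeta\phi_\tau n)$ over $D$ vanishes. We have $n\cdot\nabla\phi_\tau\ge\kappa P\phi_\tau/v$ and $v\operatorname{div}n=mQ+O(\sigma(1+E))$. Hence, by (9),

$$\int_D\zeta\,\frac{\phi_\tau}v\,\big(\kappa+(m-\kappa)Q-C\sigma\big)\le C.$$

The bracket is bounded, and it is at least $\kappa/2$ where $v$ is small. Let $\tau\to0$. □

The next lemma is the main step.

**Lemma 2.5.** *There is $R_0>0$ such that, if $x_0\in B_1$ and $v(x_0)\le R_0$, there is a vector field $X$ on $D\cap B_{R_0}(x_0)$ with*

$$\operatorname{div}X\ge\frac Hv\big(cE^2-C\sigma E_2-C\sigma^2\big)$$

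*in the sense of distributions, and*

$$X\cdot\nabla v\ge H(c-CE^2),\qquad|X|\le CH(1+E).$$

*Proof.* Put $\varepsilon=\sigma(R_0)$, so that $\sigma+|A-a(x_0)|\le C\varepsilon$ on the ball. The constants below do not depend on $R_0$, which is chosen last. We write $f_1\equiv f_2$ if

$$f_1-f_2=\operatorname{div}(HY)+\frac Hv\,O\big(\varepsilon E^2+\sigma(E+E_2+\sigma)\big),\qquad|Y|\le C(\sigma+\varepsilon E).$$

This relation is preserved under multiplication by a smooth function of $(A,\nabla v)$, since the gradient of such a function is $O((E+\sigma)/v)$.

For any entry $f$ of $A$ we have

$$\partial_if\,\partial_lv-\partial_lf\,\partial_iv=\partial_l(v\,\partial_if)-\partial_i(v\,\partial_lf),$$

so $H$ times the left side is $\equiv0$. Multiply by $n_l$, sum over $l$, and note that $HQ\,\partial_if\equiv0$. This gives

$$H\,\partial_iA\equiv H\,\partial_iv\,(n\cdot\nabla)A.\tag{11}$$

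In particular, with $T=\big((n\cdot\nabla)A\big)\nabla v\cdot\nabla v$,

$$H\operatorname{div}n\equiv H\ell+HT.\tag{12}$$

We shall also use that $HQT\equiv0$.

*Step 1: the flux of $H$.* Let $F_1=vA\nabla H+kHn$. From (8), (10) and (12),

$$\operatorname{div}F_1\equiv(k-s)H\ell+kHT+\frac Hv\,\mathcal G_1,\qquad\mathcal G_1=sd+\frac{m-1}m\,ag\cdot g.\tag{13}$$

Here $k-s>0$. The terms $H\ell$ and $HT$ are of first order and have no sign. We remove them in turn.

*Step 2: removing $H\ell$.* Let $Z=n\operatorname{div}n-(n\cdot\nabla)n$. In the sense of distributions, $\operatorname{div}Z=(\operatorname{div}n)^2-\operatorname{tr}((Dn)^2)$. We have $Dn=AD^2v+O(\sigma/v)$ and

$$\partial_iQ=-2(D^2v\,n)_i-\partial_iA\,\nabla v\cdot\nabla v.\tag{14}$$

Put $\Sigma=v^2\operatorname{tr}((AD^2v)^2)$, so that $\Sigma\ge cv^2|D^2v|^2$. By (10) and (14),

$$\begin{aligned}v^2\operatorname{div}Z&=m^2Q^2-\Sigma+O(\sigma(\sigma+E+E^2)),\\ vZ&=mQn+\tfrac v2A\nabla Q+O(\sigma(1+E)),\\ Z\cdot\nabla v&=P\operatorname{div}n+\tfrac12n\cdot\nabla Q-\tfrac12T.\end{aligned}$$

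For a large constant $K\ge k$, define

$$\eta=e^{-KQ},\qquad\Theta=\frac{1-\eta}K,\qquad\Gamma=mQ\eta-\frac k2\Theta.$$

Then $d\Gamma/dQ=(\frac12-mKQ)\eta$. The product rule and (12) give

$$\operatorname{div}(H\Gamma n)\equiv(\tfrac12-mKQ)\eta H\,n\cdot\nabla Q+\Gamma H\ell+\frac Hv\,\Gamma\,n\cdot g,$$

$$\begin{aligned}\operatorname{div}(vH\eta Z)\equiv{}&(\tfrac12-mKQ)\eta H\,n\cdot\nabla Q+\eta PH\ell+\tfrac12HT\\&+\frac Hv\,\eta\Big[m^2Q^2-\Sigma-\tfrac K2v^2A\nabla Q\cdot\nabla Q+mQ\,n\cdot g+\tfrac v2A\nabla Q\cdot g\Big].\end{aligned}$$

Let $F_2=H\Gamma n-vH\eta Z$. The quantity

$$1-\eta P+\Gamma=(K-\tfrac k2)\Theta+(m+1)\eta Q$$

is $O(|Q|)$, so in its product with $\ell$ we may replace $\ell$ by $mQ/v$. Subtracting the two formulas, we obtain

$$\operatorname{div}F_2\equiv-H\ell-\tfrac12HT+\frac Hv\,\mathcal G_2,\tag{15}$$

where

$$\begin{aligned}\mathcal G_2={}&\eta\Sigma+m\eta Q^2+m(K-\tfrac k2)Q\Theta+\tfrac K2\eta\,v^2A\nabla Q\cdot\nabla Q\\&-\tfrac k2\Theta\,n\cdot g-\tfrac12\eta\,vA\nabla Q\cdot g.\end{aligned}$$

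Given $K$, Lemma 2.3 allows us to take $R_0$ so small that $Q\ge-1/K$. Then $e^{-K}\le\eta\le3$ and $Q\Theta\ge\Theta^2/3$. By Young's inequality, the last two terms of $\mathcal G_2$ are absorbed by the two preceding ones, up to $C|g|^2/K$ with $C$ independent of $K$. We now fix $K$ so large that

$$\mathcal G:=\mathcal G_1+(k-s)\mathcal G_2\ge cE^2.$$

By (13) and (15), the field $F=F_1+(k-s)F_2$ satisfies

$$\operatorname{div}F\equiv\frac{k+s}2HT+\frac Hv\,\mathcal G,\qquad|F-kHn|\le CH(E+\sigma).\tag{16}$$

*Step 3: removing $HT$.* Let $\xi=(a(x_0)-A)\nabla v$ and $\psi=\xi\cdot\nabla v$. Both are $O(\varepsilon)$, and their gradients are $O((\sigma+\varepsilon E)/v)$. By (14),

$$n\cdot\nabla\psi=-T+2\,\xi\cdot D^2v\,n=-T-\xi\cdot\nabla Q-\sum_i\xi_i\,\partial_iA\,\nabla v\cdot\nabla v.$$

Now $H\xi\cdot\nabla Q=\operatorname{div}(HQ\xi)-Q\operatorname{div}(H\xi)\equiv0$. Applying (11) to the last sum, we get

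$$Hn\cdot\nabla\psi\equiv-(1+\psi)HT.$$

By (16), $F\cdot\nabla\psi\equiv kHn\cdot\nabla\psi$. So for $\gamma=(k+s)/(2k)$ the terms in $T$ cancel:

$$\operatorname{div}\big((1+\psi)^\gamma F\big)\equiv(1+\psi)^\gamma\,\frac Hv\,\mathcal G.$$

Let $Y$ be the field implicit in this relation, and set $X=(1+\psi)^\gamma F-HY$. For small $R_0$ the errors $\varepsilon E^2$ and $\sigma E$ are absorbed, which gives the bound on $\operatorname{div}X$. The other two bounds follow from $|X-(1+\psi)^\gamma kHn|\le CH(E+\sigma)$, from $n\cdot\nabla v=1-Q$, and from (10). □

*Proof of Theorem 2.1.* Fix an integer $j\ge2m^2+1$. The constants $\kappa\in(0,1/2)$, $C_1$ and $R\le R_0/2$ will be chosen in this order. We may assume that $\delta$ is small in terms of $R$.

Let $x_0\in B_1$ with $v(x_0)\le R$. Let $\zeta$ be a cut-off function supported in $B_R(x_0)$ and equal to $1$ on $B_{R/2}(x_0)$. Define

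$$\vartheta(t)=\kappa\chi_{(0,\delta)}(t)+C_1\big(\sigma(t)^2+\sqrt t\big),\qquad\phi(t)=\exp\Big(-\int_t^1\vartheta(\tau)\frac{d\tau}\tau\Big),$$

and consider on $D$ the measure $d\pi=\zeta^j\phi(v)Hv^{-1}dx$.

For small $R$ we have $v\le1$ and $\vartheta(v)\le2\kappa$ on all the balls occurring in (9). So (9) applies to $W=\phi(v)H/v$, with a constant independent of $\kappa,C_1,R$. Since $\phi(v)\le(v/\delta)^\kappa$ and $H$ is bounded, Lemma 2.4 and (9) show that $1+E^2+E_2^2$ is $\pi$-integrable.

We may therefore use $\zeta^j\phi(v)$ as a test function in Lemma 2.5. Indeed, an additional cut-off between $v=\tau$ and $v=2\tau$ produces an error $C\int_{\{v<2\tau\}}(1+E)\,d\pi$, which tends to $0$ with $\tau$. We obtain

$$\int\Big(cE^2-C\sigma E_2-C\sigma^2+\vartheta(v)(c-CE^2)\Big)d\pi\le C\int_D\zeta^{j-1}|\nabla\zeta|\,\phi(v)H(1+E).\tag{17}$$

By Young's inequality, $C\zeta^{j-1}|\nabla\zeta|\le\zeta^jv^{-1/2}+C_Rv^{(j-1)/2}$. Also $v^{(j-1)/2}H\le C\delta^s$, by the choice of $j$. Using Lemma 2.2(iii), the right side of (17) is thus at most

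$$\int\sqrt v\,(2+E^2)\,d\pi+C_R\delta^s.$$

In the same way, (9) gives $\int E_2^2\,d\pi\le C\int(E^2+\sigma^2)\,d\pi+C_R\delta^s$. Applying Young's inequality to $\sigma E_2$, we arrive at

$$\int\Big((c-C\kappa-\sqrt v)E^2+c\,\vartheta(v)-C(\sigma^2+\sqrt v)\Big)d\pi\le C_R\delta^s.$$

Taking $\kappa$ small, then $C_1$ large, then $R$ small, we conclude that

$$\int\big(E^2+\vartheta(v)\big)\,d\pi\le C\delta^s.\tag{18}$$

For $s=0$ we use that $\vartheta\ge\kappa$ and that $\phi(t)/t$ is nonincreasing on $(0,\delta)$. This gives

$$|\{0<v<\delta\}\cap B_{R/2}(x_0)|\le C\delta/\phi(\delta).$$

For $s=m$, on the set $\{z=0,\ v\ge\delta\}$ we have $H/v=v^{m-1}\ge\delta^{m-1}$, $E^2\ge2m^2$ and $\phi(v)\ge\phi(\delta)$. Hence

$$|\{z=0,\ v\ge\delta\}\cap B_{R/2}(x_0)|\le C\delta/\phi(\delta).$$

Finally, $1/\phi(\delta)\le Ce^{C_1I(\delta)}$. For small $\delta$ both sets in the statement lie in $\{v\le R\}$, and so they are covered by a bounded number of the balls $B_{R/2}(x_0)$. □

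**Remark 1.** Taking $z=y$ gives an explicit modulus in the non-degeneracy property of [11, Theorem 2.3], on compact subsets. For the operators considered there it is $|\{0<y<\varepsilon\}|\le C\varepsilon^{(1-q)/2}$.

## 3. On the dependence in distance.

Put $\mu=\beta(\beta+N-2)$. For $L=\Delta$, the function $y_*=\mu^{-1/(1-q)}|x|^\beta$ is a solution, and $|x|^\alpha$ solves the equation linearized at $y_*$. We show that perturbations decay at least as fast around every other solution.

**Theorem 3.1.** *Assume (5) and $\int_0^1\sigma(t)\,dt/t<\infty$. There is $r_0>0$ such that*

$$\sup_{B_\rho(x_0)}w\le C\delta\rho^\alpha\qquad\text{whenever }x_0\in B_1,\ \rho>0,\ v(x_0)\le\rho\le r_0.\tag{19}$$

*Consequently, for small $\delta$, $\operatorname{dist}(x_0,S(z))\le C\delta^\theta$ for all $x_0\in S(y)\cap B_1$.*

*Proof.* After an affine change of variables, which only affects the constants, $x_0=0$ and $a(0)$ is the identity. Let $r=|x|$, $t=\log r$, and write now $\sigma$ for $\sigma(r)$. Gradients are taken on the cylinder $\mathbb R\times\mathbb S^{N-1}$. Put

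$$\mathcal A_\gamma=r^2L+2\gamma\partial_t,\qquad\mathcal L_\gamma=\partial_t^2+(2\gamma+N-2)\partial_t+\Delta_{\mathbb S^{N-1}}.$$

Then $(\mathcal A_\gamma-\mathcal L_\gamma)f=O(\sigma(|\nabla f|+|\nabla^2f|))$, and

$$r^{2-\gamma}L(r^\gamma f)=\mathcal A_\gamma f+\gamma(\gamma+N-2)f+O(\sigma(|f|+|\nabla f|)).\tag{20}$$

On $\log\rho-3<t<\log r_0+3$ consider $Y=r^{-\beta}y$ and, where $Y>0$, $V=Y^{q-1}=r^2y^{q-1}$. By Lemma 2.2, $Y$ is bounded in $W^{2,p}$ on pieces of unit length, and $|\nabla Y|^2\le C_0VY^2$.

*Step 1: almost homogeneity.* We have $\mathcal L_\beta Y+\mu Y=Y^q+\mathcal R$, where the $L^p$ norm of $\mathcal R$ on unit pieces is $O(\sigma)$. Multiply by $Y_t$ and integrate over the sphere. Apart from $(2\beta+N-2)\int Y_t^2$ and $\int\mathcal RY_t$, every term is the $t$-derivative of a bounded quantity. By the Dini condition,

$$\iint Y_t^2\le C.\tag{21}$$

*Step 2: a regularized logarithm.* Let $\kappa=(1+q)/2$, and choose $Y_0$ so that $V\ge2\mu$ where $Y\le Y_0$. Take a smooth nondecreasing function $\eta$, equal to $0$ near $0$ and to $1$ on $[Y_0,\infty)$, with $\tau\eta'(\tau)\le\min\{(1-\kappa)/2,\,1/(4C_0)\}$. Put $\psi=\int_0^Y\eta(\tau)\,d\tau/\tau$. This function is bounded in $C^{1,1/2}$. By (20), in $\{Y>0\}$,

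$$\mathcal A_\beta\psi+\kappa|\nabla\psi|^2=\eta\,(V-\mu)+(Y\eta'-\eta+\kappa\eta^2)\frac{|\nabla Y|^2}{Y^2}+O(\sigma).$$

Where $\eta\ge1/2$, the second term on the right is nonpositive. Where $\eta<1/2$, it is at most $V/4\le(1-\eta)(V-\mu)$. Hence

$$\mathcal A_\beta\psi+\kappa|\nabla\psi|^2\le V-\mu+C\sigma.\tag{22}$$

In $\{Y>0\}$ we have $\mathcal L_\beta Y_t+(\mu-qV)Y_t=\partial_t\mathcal R$, and $V$ is bounded on balls of fixed radius around the points where $\eta(Y)\ne0$. The local boundedness estimate [13, Theorem 8.17] and (21) then show that the squares of the sup norms of $\psi_t$ on consecutive unit pieces have bounded sum.

*Step 3: a corrector.* Let $\zeta(t)$ be a cut-off function equal to $1$ on $[\log\rho,\log r_0]$, with transitions of unit length. Put $\gamma=2\alpha+N-2>0$. On the whole cylinder we solve

$$\mathcal L_\alpha f_1=2q(\beta-\alpha)\,\partial_t(\zeta\psi)$$

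by Fourier transform and spherical harmonics. The symbol is $-\tau^2-\lambda+i\gamma\tau$, with $\lambda=0$ or $\lambda\ge1$, and its modulus is at least $c(\tau^2+\lambda)^{1/2}$. So $\|\nabla f_1\|_{L^2}\le C$. The spherical mean of $f_1$ is the convolution of the mean of $\zeta\psi$ with an integrable exponential kernel, and hence is bounded. Interior estimates and Step 2 now give

$$\|f_1\|_{C^2}\le C,\qquad\int\sup_{\mathbb S^{N-1}}|\nabla f_1|^2\,dt\le C.\tag{23}$$

*Step 4: the barrier.* Let $\overline w=r^\alpha e^f$, where $f=q\psi+f_1+f_2(t)$ and $|f_2'|\le1$. Since $q<\kappa$,

$$|\nabla f|^2\le q\kappa|\nabla\psi|^2+C(|\nabla f_1|^2+f_2'^2).$$

Using (4), (20), (22) and the equation for $f_1$, we find in $\{y>0,\ \rho<r<r_0\}$

$$r^2L\overline w/\overline w\le qV+\mathcal A_\alpha f_2+C_2(|\nabla f_1|^2+f_2'^2+\sigma).$$

If $f_2''+\frac\gamma2f_2'=-\mathcal D\le0$ and $r_0$ is small, then $\mathcal A_\alpha f_2\le\frac\gamma2f_2'-\frac12\mathcal D+C_2\sigma$, after enlarging $C_2$. We take

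$$\mathcal D(t)=4C_2\Big(\sup_{\mathbb S^{N-1}}|\nabla f_1|^2+\sigma\Big).$$

By (23) and the Dini condition, $[\log\rho,\log r_0]$ splits into a bounded number of intervals $[\log r_1,\log r_2]$ on which $\int\mathcal D\le\varepsilon_0:=\min\{1,\gamma/(2C_2)\}$. On each one, let $f_2$ have zero Cauchy data at the left end. Then $-\varepsilon_0\le f_2'\le0$ and $|f_2|\le2\varepsilon_0/\gamma$. Thus $\overline w$ is comparable to $r^\alpha$, and

$$L\overline w\le qy^{q-1}\overline w\qquad\text{in }\{y>0,\ r_1<r<r_2\}.$$

Let $\zeta_1$ be a cut-off function vanishing in $B_{r_1}$ and equal to $1$ outside $B_{2r_1}$. Since $y^{q-1}\ge cr_1^{-2}$ in $B_{2r_1}$, the function $\zeta_1\overline w+Cr_1^\alpha$ satisfies the same inequality in all of $\{y>0\}\cap B_{r_2}$, for $C$ large. On the other hand, $Lw\ge qy^{q-1}w$ there, and $w=0$ where $y=0$. The maximum principle gives

$$\sup_{B_{r_1}}w\le C(r_1/r_2)^\alpha\sup_{B_{r_2}}w.$$

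Multiplying these inequalities proves (19).

For the last claim we may suppose $z(x_0)=0$, so that $v(x_0)\le C\delta^{1/\beta}<r_0$. Let $\rho$ be the larger of $v(x_0)$ and $\min\{r_0,\operatorname{dist}(x_0,S(z))\}$. By Lemma 2.2(i), $\sup_{B_\rho(x_0)}w\ge c\rho^\beta$. Then (19) gives $\rho\le C\delta^\theta$, which is less than $r_0$ for small $\delta$. □

## 4. On the optimality of the estimates.

Since $q<1$, the function $(1-\delta)y_u$ is a supersolution for the control $(1-\delta)u$. Hence

$$y_{(1-\delta)u}\le(1-\delta)y_u.\tag{24}$$

**Example 1.** Let $N=2$ and let $\sigma$ satisfy (3). We bend the free boundary at a lacunary sequence of scales, and after each bending we slowly restore the slope of $y^{1/\beta}$. A large integer $\nu$ is fixed first, and then a small $\varepsilon>0$.

*The state.* Write the points of the unit disc as $\zeta=e^{-t+i\phi}$. The symbols $\nabla$ and $\Delta$ without subscript refer to $(\phi,t)$. Let $\psi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set

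$$\psi(\tau)=\psi_0\Big(\frac{\log\tau}{\log\nu}\Big),\qquad\varphi(\tau)=\frac1{2(m-1)}\Big(\tau\psi'(\tau)+k\psi(\tau)+\int_\tau^\infty r\psi(r)\,dr\Big).$$

With $\varepsilon_j=\varepsilon\,\sigma(\nu^{-3j/2})$, define

$$F=\sum_{j\ge1}\varepsilon_j\psi(\nu^jt)\cos\nu^j\phi,\qquad\xi=\sum_{j\ge1}\varepsilon_j\varphi(\nu^jt)\cos\nu^j\phi,\qquad f(\zeta)=\varphi(0)\sum_{j\ge1}\varepsilon_j\zeta^{\nu^j}.$$

The functions $F$ and $\xi$ vanish for $t\ge1/\nu$. By the choice of $\varphi$,

$$t\Delta F+2mF_t=2(m-1)\xi_t.\tag{25}$$

The quantity $\tau(|\psi|+|\psi'|+|\varphi|+|\varphi'|)$ is at most $C/\log\nu$ on $[1/\nu,1]$, and at most $C\tau$ on $[0,1/\nu]$. By (3), $\varepsilon_i\le\nu^{3(j-i)/4}\varepsilon_j$ for $i\le j$. Therefore, with $C_3$ independent of $\nu$ and $\varepsilon$,

$$t(|\nabla F|+|\nabla\xi|)\le \epsilon(t):=\frac{C_3\,\varepsilon_j}{\log\nu}\qquad\text{for }\nu^{-j-1}\le t<\nu^{-j},\ j\ge1.\tag{26}$$

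We also have

$$|\xi-\operatorname{Re}f|+\sum_{i=1}^3t^i\big(|\nabla^i\xi|+|\nabla^i\operatorname{Re}f|\big)\le C_\nu\,\varepsilon\,\sigma(t^{3/2}),\tag{27}$$

because the $j$-th terms contribute at most $C_\nu\varepsilon_j\min\{\nu^jt,(\nu^jt)^{-1}\}$.

Let $\Phi'=e^f$. By (27), $(1-|\zeta|^2)|\zeta\Phi''/\Phi'|\le1/2$ for small $\varepsilon$. By Becker's theorem [3], this implies that $\Phi$ is univalent and extends to a homeomorphism of the plane. We use $(\phi,t)$ as coordinates on the Jordan domain $D=\Phi(\{|\zeta|<1\})$. The conformal factor is $e^U$, with $U=\operatorname{Re}f-t$. For $t\le1$, Koebe's theorem and (27) show that the distance $\mathsf d$ to $\partial D$ is comparable to $te^\xi$. By (26), $te^\xi\ge t^{3/2}$.

Let $\widehat t$ be a smooth positive function of $t$, equal to $t$ for $t\le1$ and constant for $t\ge2$. Put $y=(\widehat t\,e^\xi)^\beta$ in $D$ and $y=0$ outside. By (27), $|D_x^iy|\le C\mathsf d^{\beta-i}$ for $i\le2$, so $y\in C^2(\mathbb R^2)$.

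Let $\lambda_0=y^{-q}\Delta_xy$ in $D$ and $\lambda_0=\beta m$ outside. For $t\le1$,

$$\lambda_0=e^{2(\xi-U)}\,\frac{t^2\Delta y}y,\qquad\frac{t^2\Delta y}y=\beta m+\beta t^2\Delta\xi+2\beta^2t\xi_t+\beta^2t^2|\nabla\xi|^2.\tag{28}$$

So $\lambda_0\ge1$ there, and $|\lambda_0-\beta m|+\mathsf d\,|\nabla_x\lambda_0|\le C\sigma(\mathsf d)$. It follows that $\lambda_0$ has modulus of continuity $C\sigma$ in the plane. We take

$$\lambda=\max(\lambda_0,1),\qquad L=\lambda^{-1}\Delta_x,\qquad u=(1-\lambda_0/\lambda)\,y^q\ge0.$$

The control $u$ is supported in $\{t\ge1\}$. If $\Omega$ is a large disc and $\omega=\{t>1/2\}$, then $y=y_u$. Let $B$ be the closure of $\{0<t<1/\nu\}$. From now on we work in this last set.

*A subsolution of the linearized equation.* Define $\Xi$ by $\Xi(1/\nu)=0$ and

$$\Xi'(t)=-(m^2-1)\,t^{-2m}\int_0^t\tau^{2m-2}\epsilon(\tau)^2\,d\tau.$$

Put $\widetilde F=F-\Xi$ and $W=t^me^{(m-1)\xi+\widetilde F}$. By (28), (25) and (26),

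$$\begin{aligned}\frac{\Delta W}W-q\frac{\Delta y}y&=\Delta\widetilde F+\frac{2m}t\widetilde F_t-\frac{2(m-1)}t\xi_t+|\nabla\widetilde F+(m-1)\nabla\xi|^2-(m^2-1)|\nabla\xi|^2\\&\ge-\Xi''-\frac{2m}t\Xi'-(m^2-1)\frac{\epsilon(t)^2}{t^2}=0.\end{aligned}\tag{29}$$

Since $\epsilon(t)$ is nondecreasing, $t|\Xi'|\le C\epsilon(t)^2$. Hence, for $\nu^{-j-1}\le t<\nu^{-j}$,

$$\Xi(t)\le\frac C{\log\nu}\sum_{i\le j}\varepsilon_i^2,$$

with $C$ independent of $\nu$. We fix $\nu$ so that $C/\log\nu\le1/10$.

For $\tau\ge0$, the function $e^{\tau\cos\nu^i\phi}$ has nonnegative Fourier coefficients and mean at least $1+\tau^2/4$. So the mean of $e^F$ in $\phi$ is at least $\prod_{i<j}(1+\varepsilon_i^2/4)\ge\exp(\frac15\sum_{i<j}\varepsilon_i^2)$. Therefore

$$\int_0^{2\pi}e^{\widetilde F}\,d\phi\ge c\exp\Big(\frac1{10}\sum_{i\le j}\varepsilon_i^2\Big)\ge c\,e^{cI(t)}.\tag{30}$$

*A nonlinear barrier.* Let $\rho=W/y=t^{-1}e^{\widetilde F-2\xi}$. Then $\rho=\nu$ at $t=1/\nu$, and $t^{-3/4}\le\rho\le t^{-5/4}$ for small $\varepsilon$. Moreover,

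$$\Theta:=\frac{|\nabla\log\rho|^2}{\Delta y/y}=\frac{1+O(\varepsilon)}{\beta m}.$$

Since $m>1$, for small $\varepsilon$ we have $2\beta(2\beta-1)\Theta=4+2/m+O(\varepsilon)\le6$.

Put $\varrho=\delta\rho$ and $\overline y=y\,(1-\varrho)_+^{2\beta}$. Where $\varrho<1$, (29) gives

$$\Delta\overline y\le\Delta y\,(1-\varrho)^{2\beta-2}\Big[(1-\varrho)^2+4\varrho(1-\varrho)+2\beta(2\beta-1)\Theta\varrho^2\Big].$$

The bracket is at most $1+2\varrho+3\varrho^2\le(1-\varrho)^{-2}$. As $2\beta-4=2\beta q$, this means that $L\overline y\le\overline y^{\,q}$.

By (24), the state of the control $(1-2\beta\nu\delta)u$ lies below $\overline y$ on $\{t=1/\nu\}$ and on $\partial D$, and hence in between. It therefore vanishes on $\{\rho\ge1/\delta\}$. Let $\mathcal V(\delta)$ be the area of this set. For small $r$, Fubini's theorem, (27) and (30) give

$$\begin{aligned}\int_{r^3}^{r^{1/2}}\mathcal V(\delta)\,\frac{d\delta}{\delta^2}&\ge\frac12\int_{\{r^2<t<r\}}\rho\,dx\\&=\frac12\int_{r^2}^r\!\int_0^{2\pi}e^{\widetilde F+2(U-\xi)}\,d\phi\,\frac{dt}t\ \ge\ c\,e^{cI(r)}\log\frac1r.\end{aligned}$$

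So $\mathcal V(\delta)\ge c\,\delta\,e^{cI(r)}$ for some $\delta\in[r^3,r^{1/2}]$. Since $\sigma$ is nondecreasing, $I(\delta)\le I(r^3)\le3I(r)$. We conclude that

$$\mathcal V(\delta)\ge c\,\delta\,e^{cI(\delta)}\qquad\text{along a sequence }\delta\to0.\tag{31}$$

**Remark 2.** Adding dummy variables to this example shows that the local estimate of Theorem 2.1 is optimal, up to the constants, in every dimension $N\ge2$.

**Example 2.** Let $L=\Delta$, $\Omega=B_3$, $\omega=\{1<|x|<2\}$ and $B=\overline{B_{1/2}}$. The state of a constant control is radial, and its value on $|x|=1$ goes continuously from $0$ to $\infty$ with the constant. So we can choose a constant $u$ for which $y_u=y_*$ in $B_1$.

Let $z=y_{(1-\delta)u}$ and $w=y_*-z$. In $B_1$ we have $\Delta w=y_*^q-(y_*-w)^q$, and $w\ge\delta y_*$ by (24). Fix $0<\varepsilon<\min(\alpha,1)$. For $r_*=K\delta^\theta<r<1$, put

$$\underline w=\delta\,r^{\alpha-\beta}y_*\big(1-(r_*/r)^\varepsilon\big).$$

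Then $\underline w/y_*\le K^{-1}(r_*/r)^\varepsilon$. So, for $K$ large,

$$\Delta\underline w-qy_*^{q-1}\underline w=c\,\delta r^{\alpha-2}(r_*/r)^\varepsilon\ge y_*^{q-2}\underline w^2.$$

Since $1-(1-\tau)^q\le q\tau+\tau^2$ on $[0,1]$, the function $\underline w$ is a subsolution, and $w\ge\underline w$. Hence $z\le(1-c)y_*$ on $\partial B_{2r_*}$, with $c$ independent of $\delta$. Comparing in $B_{2r_*}$ with the translates $y_*(\cdot-x')$, $|x'|\le c'r_*$, we find

$$z=0\ \text{ in }B_{c\delta^\theta},\qquad\text{whereas}\qquad y_u>0\ \text{ in }B_1\setminus\{0\}.\tag{32}$$

We can now return to the control problem.

*Proof of Theorems 1.1 and 1.3.* Let $y$ be the state of $\max(u_1,u_2)$, and let $z$ be the state of $u_1$ or of $u_2$. By comparison, $0\le z\le y\le M^{1/q}$ and $y-z\le Z$, where

$$-LZ=|u_1-u_2|\chi_\omega\ \text{ in }\Omega,\qquad Z=0\ \text{ on }\partial\Omega.$$

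We have $\|Z\|_{W^{2,2}(\Omega)}\le C\delta$ by [13, Lemma 9.17]. Since $LZ=0$ outside $\overline\omega$, interior estimates give $Z\le C\delta$ in a fixed neighbourhood of $B$.

Cover $B$ by finitely many balls $B_r(x_i)$ whose doubles lie in this neighbourhood. The functions $r^{-\beta}y(x_i+r\,\cdot)$ and $r^{-\beta}z(x_i+r\,\cdot)$ satisfy (5), with a new $M$ and with $C\delta$ in place of $\delta$. Since $S(y)$ contains both $S(y_{u_1})$ and $S(y_{u_2})$, the two estimates follow from Theorems 2.1 and 3.1. The optimality of $\theta$ is (32). □

*Proof of Theorem 1.2.* Take the data of Example 1 and $\delta_j=2\beta\nu\delta$, where $\delta$ runs through the sequence in (31). □

**Remark 3.** Theorems 1.1 and 1.3 hold with $B$ replaced by $\Omega$ on any family of controls in $U_{\rm ad}$ for which $y_u\ge c$ a.e. on $\{u>0\}$ and $\operatorname{dist}(S(y_u),\partial\Omega)\ge c$, with a fixed $c>0$. This is the kind of strict propagation that the no flat condition of [11] is meant to produce. Indeed, the states are uniformly Lipschitz, and they are uniformly close when $\delta$ is small. So both controls vanish in a ball of fixed radius around each point of $S(y_{u_1})\triangle S(y_{u_2})$, and the same proof applies.
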